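# Time-Translation Symmetry Removes Barren Plateaus from Wide, Polynomial-Depth Circuits of Local Pauli Rotations

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharing parameters across time steps has been proposed as a cure for barren plateaus, by an argument that treats the number of shared parameters as a constant. We prove bounds that are polynomial in both the width $n$ and the depth $T$, for circuits that repeat one bounded-degree block of local Pauli rotations. For uniformly random angles, a local Pauli observable that anticommutes with a generator and has nonzero initial expectation has gradient variance at least inverse polynomial in $T$, independently of $n$. Our main theorem needs no average over parameters. At **every** parameter vector with angles at most $c/\log(nT)$, every normalized combination of the generators that the circuit moves by a constant amount has gradient $\Omega(n^{-1/2})$, in root mean square over random product inputs. Earlier small-angle guarantees require angles polynomially small in $T$. Without sharing, universal blocks with angles in the same range have a barren plateau at polynomial depth. The mechanism is an almost conserved charge that depends on the trainable parameters. We deduce inverse-polynomial long-range gradients for weakly coupled quantum recurrent networks of any width. These results bound gradients; they do not assert that training converges.

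## Introduction

Deep parameterized quantum circuits with independent random gates typically have gradients that are exponentially small in the number of qubits [1,2]. Many known ways of avoiding such barren plateaus (BPs) restrict the circuit so strongly that it becomes classically simulable [3]. One would like a mechanism that protects gradients even when the circuit scrambles.

Xing et al. [4] proposed time-translation symmetry as such a mechanism. They showed that quantum recurrent neural networks (QRNNs) with independent blocks lose their long-range gradients exponentially fast. They then argued that sharing the block over $T$ steps gives a gradient variance $\Omega(T^2/\mathrm{poly}(T))$, and extended the argument to general repeated-block circuits. Volkoff and Coles [5] had established related effects in special models.

Two questions remain. First, the estimate in Ref. [4] omits cross terms and has one polynomial factor per shared parameter, so it gives no polynomial bound when the width grows. Second, a large variance can come from rare parameters. For the solvable QRNN of Ref. [4], $C=(1+\cos^T\theta)/2$ has gradient variance of order $\sqrt T$, yet its gradient is exponentially small at almost every fixed $\theta$.

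Other guarantees for deep circuits of this kind keep the circuit near the identity. Bounds on average over the parameters need angles of order $T^{-1/2}$ or smaller [6,7], and bounds at every point need angles of order $1/(nT)$ [8,9]. For longer evolutions, large gradients have been argued from thermalization [8] and from many-body localization [9,10], using phenomenology and numerics. Energy conservation has been used rigorously to show that local Hamiltonian evolutions are not 2-designs [11] and to learn Hamiltonians at long times [12].

Here we address both questions for bounded-degree blocks of local Pauli rotations. We first prove a variance bound whose degree does not depend on the width. We then prove a bound at every parameter vector with angles up to $\varepsilon=c/\log(nT)$, averaged only over product inputs. At a given angle this reaches depths exponential in $1/\varepsilon$, where earlier guarantees reach $1/\varepsilon^2$. We assume neither thermalization nor localization.

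The proof draws on two established ideas. Conserved quantities bound correlations from below [11,13], and rapidly driven systems have an almost conserved energy [14,15]. The step we add is to differentiate the conservation law with respect to the shared parameters.

## Results

### A. Architecture

Let $P_1,\dots,P_M$ be non-identity Pauli strings on $n$ qubits, each of weight $|P_a|\le k$. The support of each overlaps the supports of at most $\Delta$ of them, itself included, so $M\le\Delta n$. Repetitions are allowed, so a block may have several layers. Define
$$U(\theta)=e^{-i\theta_MP_M/2}\cdots e^{-i\theta_1P_1/2},\qquad H(v)=\sum_av_aP_a .$$
With shared parameters, the output for an observable $O$ and an input $\rho$ is
$$C_T=\mathrm{Tr}[O_T\rho],\qquad O_T=(U^\dagger)^T\,O\,U^T ,$$
where the superscript $T$ denotes a power.

For Hermitian operators put $\langle X,Y\rangle=2^{-n}\mathrm{Tr}[XY]$ and $\|X\|^2=\langle X,X\rangle$. For the Pauli expansion $X=\sum_PX_PP$, put
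$$\|X\|_\pm^2=\sum_P3^{\pm|P|}X_P^2,\qquad\text{so that}\qquad|\langle X,Y\rangle|\le\|X\|_+\|Y\|_- .$$
A *random product input* $\rho_x$ has independent Haar-random pure qubits. It satisfies $\mathbb E_x(\mathrm{Tr}[X\rho_x])^2=\|X\|_-^2$.

We write $\mathcal L_aX=\frac i2[P_a,X]$ and $\mathcal L=\sum_a\theta_a\mathcal L_a$. The Euclidean norm of a vector is $|\cdot|$. The derivative $\partial_v=\sum_av_a\partial/\partial\theta_a$ is always taken with $O$ fixed. Positive constants $c,C$ depend only on $k$, $\Delta$ and, where it appears, $\gamma$. They may change from line to line.

### B. Existence of BPs without sharing

Small angles alone do not prevent a BP.

*Theorem 1.* Suppose the generators include $X,Y,Z$ on every qubit and a weight-two string on every edge of a connected graph on the qubits. Give each step its own angles, independent and uniform on $[-\varepsilon,\varepsilon]$, with $\varepsilon\le1$. If $O$ is traceless and $T\ge Cn^8/\varepsilon^2$, then the derivative with respect to any one angle satisfies
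$$\mathbb E_\theta\mathbb E_x|\partial C_T|^2\le2^{1-n}\|O\|^2 .$$

The proof (Supplementary Information, Section A) uses the standard Markov chain on Pauli strings [16]. We have not optimized the power of $n$.

### C. Mitigating BPs with sharing

We begin with angles drawn from their full range.

*Theorem 2.* Let the shared angles be independent and uniform on $[-\pi,\pi]$. Let $O$ be a Pauli string that anticommutes with $P_b$. Let $K\le\Delta(|O|+1)$ be the number of other generators that overlap $O$ or $P_b$. Then for every $n$, $T$ and input $\rho$,
$$\mathrm{Var}[\partial_bC_T]\ge\frac{T^2\,(\mathrm{Tr}[O\rho])^2}{2(2T+1)^K}.$$

This is the form predicted in Ref. [4], with a degree set by local geometry alone (Section B). The bound can be accounted for by rare regions that happen to decouple, as in Griffiths effects [17], so it says little about a typical initialization.

A stronger mechanism is visible for the continuous block $e^{-iH(\theta)/2}$. Energy conservation gives $\langle H(\theta),O_T\rangle=\langle H(\theta),O\rangle$ for all $\theta$. Take $O=H(v)$ and differentiate in the direction $v$:
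$$\langle H(\theta),\partial_vO_T\rangle=\langle O,O-O_T\rangle=\tfrac12\|O_T-O\|^2.\tag{1}$$
The left side involves only the low-weight part of the gradient, which product inputs detect. The right side is of order one when the observable has been scrambled. Scrambling therefore forces a visible gradient.

A circuit of discrete gates does not conserve $H(\theta)$. Our main theorem shows that the conclusion nevertheless survives. For a unit vector $v$ and $O=H(v)$, define
$$G_T=\big(\mathbb E_x|\partial_vC_T|^2\big)^{1/2}=\|\partial_vO_T\|_- .$$

***Theorem 3.*** Fix $k$, $\Delta$ and $\gamma\in(0,1]$. There are constants $c_0,c_1,c_2>0$ with the following property. Let
$$0<\varepsilon\le\frac{c_0}{\log(2nT)},\qquad\ell=\lfloor c_2/\varepsilon\rfloor .$$
Let $\theta$ be **any** vector with all $|\theta_a|\le\varepsilon$, let $v$ be any unit vector, and put $O=H(v)$.

(a) If $\|O_T-O\|\ge\gamma$, then $G_T\ge c_1/|\theta|$.

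(b) If $\|\mathcal LO\|\ge\gamma\varepsilon$, then $\max(G_T,G_{T+\ell})\ge c_1/|\theta|$.

In both cases the bound is at least $c_1/(\varepsilon\sqrt{\Delta n})$.

By (a), the gradient can be small only when the observable is close to its initial value. By (b), this cannot happen at two depths $\ell$ apart unless $O$ nearly commutes with $H(\theta)$. The hypothesis of (b) can be checked without simulating the circuit. For distinct generators and $O=P_a$, it holds whenever some generator that anticommutes with $P_a$ has an angle of magnitude at least $\gamma\varepsilon$.

For example, take $T=n^9$ and the largest permitted $\varepsilon$, of order $1/\log n$. For large $n$, the unshared circuit of Theorem 1 has root-mean-square gradients $O(2^{-n/2})$. The shared circuit obeys Theorem 3 throughout the box, and so along any training trajectory that stays in it.

Three further consequences follow.

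- *Many directions are protected at once.* Suppose the generators are distinct, each anticommutes with another, and $|\theta|^2\ge\varepsilon^2M/4$. Then the hypothesis of (b) holds with $\gamma=1/3$ on a subspace of dimension at least $cM$ (Section C).
- *On lattices the width can be eliminated.* For a bounded-depth block on a $D$-dimensional lattice and $O=P_a$, gates outside the causal cone can be deleted. Part (a) then holds with $n$ replaced by $O(T^D)$.
- *The CZ hardware-efficient ansatz is covered at even depths.* On a bounded-degree graph, two identical layers form one block of Pauli rotations, because the CZ layer is a self-inverse Clifford circuit [9]. Both copies of a $Z_j$ rotation keep the generator $Z_j$. Take $v$ with equal entries on these two gates.

Theorem 3 also gives a conventional variance bound for one fixed input (Section C).

*Corollary.* Suppose the generators are distinct and $O=P_a$ anticommutes with one of them. Let every input qubit have Bloch vector $(1,1,1)/\sqrt3$. Take $\varepsilon,\ell$ as in Theorem 3 with $\gamma=1/2$, and draw $\theta$ uniformly from $[-\varepsilon,\varepsilon]^M$. Then
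$$\mathrm{Var}[\partial_aC_T]+\mathrm{Var}[\partial_aC_{T+\ell}]\ge c/(\varepsilon^2n).$$

For continuous blocks, neither the angle restriction nor the second depth is needed (Section D).

*Theorem 4.* Replace $U$ by $e^{-iH(\theta)/2}$. Let $\varepsilon>0$ be arbitrary, let all $|\theta_a|\le\varepsilon$, and let $O=H(v)$ with $|v|=1$ and $\|\mathcal LO\|\ge\gamma\varepsilon$. Then for every $T\ge1/\varepsilon$,
$$\sum_a\mathbb E_x|\partial_aC_T|^2\ge c/|\theta|^2 .$$

### D. Long-range gradients in QRNNs

As in Ref. [4], consider a Storer and a Loader, here of $n$ qubits each. The Storer starts maximally mixed. At step $t$ the Loader is prepared in an independent random product input $\rho_{x_t}$. We apply
$$W=(U(\theta)\otimes I)\prod_{i=1}^ne^{-i\varphi\,\mathrm{SWAP}_i},\qquad p=\sin^2\varphi,$$
where $\mathrm{SWAP}_i$ exchanges the $i$th qubits of the two registers, and then discard the Loader. Unlike Ref. [4], we read out the Storer. Its state after step $t$ is $\sigma_t$.

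Let $P_a$ be a single-qubit generator, and let $z_s=\mathrm{Tr}[P_a\rho_{x_s}]$ be the corresponding input feature at step $s$. The memory of this feature at lag $\tau$, and its sensitivity to training, are
$$m_\tau(P)=\mathbb E_x\big[z_s\,\mathrm{Tr}(P\sigma_{s+\tau-1})\big],\qquad\Gamma_\tau=\max_{|P|\le1/\varepsilon}|\partial_am_\tau(P)| .$$

*Theorem 5.* Let $\varepsilon,\ell,\theta$ be as in Theorem 3, with $\|\mathcal LP_a\|\ge\gamma\varepsilon$. Set $p=c_3/(nT)^2$ for a sufficiently small constant $c_3$. Then for every $1\le\tau\le T-\ell$,
$$\max(\Gamma_\tau,\Gamma_{\tau+\ell})\ge c/(n^3T^2).$$
With the generators and independent angles of Theorem 1 instead, the corresponding quantity for any one angle satisfies $\mathbb E\,\Gamma_\tau^2\le3^{1/\varepsilon}2^{1-n}$ once $\tau\ge Cn^8/\varepsilon^2$.

At the largest permitted $\varepsilon$, the readouts have weight $O(\log nT)$. The bound concerns dependence on distant inputs, so it cannot be explained by the last few steps alone. The proof is in Section E.

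### E. Scope of the parameter region

The region of Theorem 3 contains hard computations. For $k=4$ and a suitable constant $\Delta$, estimating $C_T$ in this region to constant error is BQP-hard in the worst case.

Some restriction on the angles is also necessary. There is a chain with angles in $\{0,\pi/2\}$ for which $\|O_T-O\|=\sqrt2$ but $G_T\le T3^{-T}$. Both facts are proved in Section F.

## Discussion

A fixed symmetry gives a conserved charge that is the same for all parameters. Differentiating its conservation law gives zero on the right of Eq. (1). Time-translation symmetry gives a charge that varies with the parameters, and this variation is what bounds the gradient. The argument does not require few parameters or a small dynamical Lie algebra: the blocks of Theorem 1 are universal and have $\Theta(n)$ shared angles.

The results have limits. They concern noiseless gates, and the constants are not optimized. A large output gradient does not exclude local minima of a training loss. The hardness statement is worst-case, and we do not claim that typical points are hard to simulate. We also leave open whether $1/\log(nT)$ is the largest possible angle scale, and whether the second depth in Theorem 3(b) can be removed for discrete gates by using the full gradient.

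## Methods

This section proves Theorem 3. Each $\mathcal L_a$ is antisymmetric, has norm at most one, and maps a Pauli string to zero or to a signed non-identity Pauli string. The Heisenberg map of one block,
$$RX=U^\dagger XU=e^{\theta_1\mathcal L_1}\cdots e^{\theta_M\mathcal L_M}X,$$
is orthogonal.

*Counting connected words.* A word $w\in\{1,\dots,M\}^s$ *fits* a tree on $\{1,\dots,s\}$ if adjacent vertices carry overlapping generators. If the letter at any one position is prescribed, at most $\Delta^{s-1}$ words fit a given tree.

**Lemma 1.** Let $\mathcal W$ be a set of words of length $s$, each fitting one of $q$ given trees. For $w\in\mathcal W$, let $|\beta_w|\le\beta$. Let $B_w$ be a signed non-identity Pauli string supported within the generators of $w$. Then for each position $i$,
$$\Big\|\sum_{w\in\mathcal W}\beta_wv_{w_i}B_w\Big\|\le\beta q\Delta^{s-1}\sqrt{s\Delta}\;|v| .$$

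*Proof.* View the sum as a matrix applied to $v$, with rows indexed by Pauli strings. Its absolute column sums are at most $\beta q\Delta^{s-1}$. For a row $P$, fix a qubit in the support of $P$. A contributing word has, at one of its $s$ positions, one of the at most $\Delta$ generators on that qubit. The absolute row sums are therefore at most $s\Delta\cdot\beta q\Delta^{s-1}$. The Schur test gives the claim. $\square$

In particular, $\|H(v)\|\le\sqrt\Delta\,|v|$.

*An almost conserved charge.* The next lemma is a version of the prethermalization theorem [14,15]. We give a full proof because we need derivatives in $\theta$ and weighted norms. Put
$$\alpha=\frac{3^{-k/2}}{2e^2\Delta},\qquad N=\lfloor\alpha/\varepsilon\rfloor,$$
and assume $\varepsilon\le\alpha/2$.

**Lemma 2.** There is a Hermitian polynomial $Q(\theta)$, built from Pauli strings of weight at most $1/\varepsilon$, with the following properties. For all $|\theta_a|\le\varepsilon$ and $|v|=1$, writing $E=RQ-Q$,
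$$\|Q\|_+\le C|\theta|,\qquad\sum_P|Q_P|\le2M\varepsilon,\tag{2}$$
$$\|\partial_vQ-H(v)\|\le C\varepsilon,\tag{3}$$
$$\|E\|+\|\partial_vE\|\le CMe^{-c/\varepsilon}.\tag{4}$$

*Proof.* Let $g_w$ be the coefficient of a word $w$ of length $r$ in the noncommutative series $\log(e^{y_1}\cdots e^{y_M})$. The coefficients of the product inside the logarithm lie in $[0,1]$. There are $2^{r-1}$ ways to cut $w$ into nonempty pieces, so $|g_w|\le2^{r-1}$.

By the Baker–Campbell–Hausdorff and Dynkin–Specht–Wever theorems [18], the degree-$r$ part of this series is unchanged if each word is replaced by $1/r$ times its right-nested commutator. Substitute $y_a=i\theta_aP_a/2$. As a formal series in $\theta$, we obtain $-2i\log U^\dagger=\sum_{r\ge1}Q_r$, where
$$Q_r=\frac1r\sum_{|w|=r}g_w\,\theta_{w_1}\cdots\theta_{w_r}B_w,\qquad B_w=\mathcal L_{w_1}\cdots\mathcal L_{w_{r-1}}P_{w_r}.$$
In particular $Q_1=H(\theta)$. Define $Q=\sum_{r\le N}Q_r$. Its strings have weight at most $kN\le1/\varepsilon$.

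If $B_w\ne0$, every letter except the last overlaps a later letter, so $w$ fits one of $(r-1)!$ trees. Applying Lemma 1 at each of the $r$ positions gives
$$\|\partial_vQ_r\|\le\sqrt{r\Delta}\,(r-1)!\,(2\Delta\varepsilon)^{r-1}|v|.\tag{5}$$
We have $2\Delta\varepsilon N\le3^{-k/2}e^{-2}$, and $(r-1)!\le N^{r-2}$ for $2\le r\le N$. Summing (5) over this range proves (3).

By homogeneity, $rQ_r$ is the derivative of $Q_r$ in the direction $\theta$. Its strings have weight at most $kr$, so (5) gives
$$\|Q_r\|_+\le3^{k/2}\sqrt\Delta\,e^{-2(r-1)}|\theta|\qquad(r\le N).$$
The same word count gives $\sum_P|(Q_r)_P|\le M\varepsilon\,e^{-2(r-1)}$. Summing over $r$ proves (2).

For (4), write the degree-$j$ part of $R$ as
$$R_j=\frac1{j!}\sum_{|u|=j}\theta_{u_1}\cdots\theta_{u_j}\,\mathcal L_{\mathrm{sort}(u)},$$
where $\mathcal L_{\mathrm{sort}(u)}$ is the product of the $\mathcal L_{u_i}$ in increasing order of index. Suppose $\mathcal L_{\mathrm{sort}(u)}B_w\ne0$. Each letter of $u$ then overlaps a letter of $w$ or a letter of $u$ applied before it. This attaches the positions of $u$ to those of $w$ by one of at most $(r+j)^j$ forests. Given $w$ and the forest, there are at most $\Delta^j$ choices of $u$.

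Since $(r+j)^j/j!\le e^{r+j}$, the operator $R_jQ_r$ is a sum of Pauli strings times monomials of degree $r+j$, with total absolute coefficient at most
$$M(r-1)!\,(2e\Delta)^{r+j}.\tag{6}$$

The formal logarithm commutes with $U^\dagger$. Hence $\sum_{r+j=s}R_jQ_r=Q_s$ for every $s$, and
$$E=\sum_{s>N}\sum_{r\le N}R_{s-r}Q_r .$$
Put $\lambda=2e\Delta\varepsilon$. Then $\lambda\le1/(eN)$, so $N!\lambda^N\le e^{-N}$. Using (6), $\sum_{r\le N}(r-1)!\le N!$ and $|v_a|\le1$, we find
$$\|E\|\le MN!\sum_{s>N}\lambda^s\le Me^{-N},$$
$$\|\partial_vE\|\le2e\Delta MN!\sum_{s>N}s\lambda^{s-1}\le2e\Delta M(2N+4)e^{-N}.$$
These imply (4). $\square$

*Differentiating the conservation law.* Put $\delta_t=\|O_t-O\|$. Orthogonality of $R$ gives $\langle Q,O_{t-1}\rangle=\langle Q+E,O_t\rangle$. Summing over $t$,
$$\langle Q,O_T\rangle=\langle Q,O\rangle-\sum_{t=1}^T\langle E,O_t\rangle .$$
This identity holds for all $\theta$, so we may differentiate it:
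$$\langle Q,\partial_vO_T\rangle=\langle\partial_vQ,O-O_T\rangle-\sum_{t=1}^T\big(\langle\partial_vE,O_t\rangle+\langle E,\partial_vO_t\rangle\big).$$
We have $\|O_t\|=\|O\|\le\sqrt\Delta$ and $\|\partial_vO_t\|\le t\sqrt M\,\|O\|$. Since $O=H(v)$, we also have $\langle H(v),O-O_T\rangle=\delta_T^2/2$. Lemma 2 now gives the central inequality
$$C|\theta|\,G_T\;\ge\;\langle Q,\partial_vO_T\rangle\;\ge\;\tfrac12\delta_T^2-C\varepsilon-Cn^2T^2e^{-c/\varepsilon}.\tag{7}$$

If $\varepsilon\le c_0/\log(2nT)$, then $n^2T^2e^{-c/\varepsilon}\le(2nT)^{2-c/c_0}$. Taking $c_0$ small therefore makes both error terms smaller than any prescribed positive constant. The same holds with $T$ replaced by any depth up to $T+C/\varepsilon$, since the exponential absorbs the extra factor $\varepsilon^{-2}$. Making the total error at most $\gamma^2/4$ proves Theorem 3(a).

*Excluding consecutive returns.* Apply Lemma 1 with $s=j+1$, $\beta=\varepsilon^j/j!$ and $q\le(j+1)^j$. This gives
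$$\|R_jO\|\le e\sqrt{(j+1)\Delta}\,(e\Delta\varepsilon)^j.\tag{8}$$
Thus $\|RO-O-\mathcal LO\|\le C\varepsilon^2$ for small $\varepsilon$. The map $R^2$ comes from a block with overlap bound $2\Delta$, so likewise $\|R^2O-O-2\mathcal LO\|\le C\varepsilon^2$. It follows that $\|(R-1)^2O\|\le C\varepsilon^2$.

For any integer $\ell\ge1$,
$$R^\ell-1=\ell(R-1)+\sum_{0\le s<t<\ell}R^s(R-1)^2 .$$
Under the hypothesis of (b), this gives $\delta_\ell\ge\ell\gamma\varepsilon-C_*\ell^2\varepsilon^2$ for a constant $C_*$. Choose $c_2=\gamma/(2C_*)$, and take $c_0$ small enough that $\ell=\lfloor c_2/\varepsilon\rfloor\ge1$. Then $\delta_\ell\ge\gamma^2/(8C_*)$.

By orthogonality, $\delta_\ell=\|O_{T+\ell}-O_T\|\le\delta_T+\delta_{T+\ell}$. One of these two terms is therefore at least $\gamma^2/(16C_*)$. At that depth, for $c_0$ small, (7) gives
$$\langle Q,\partial_vO_{T'}\rangle\ge c\qquad\text{for some }T'\in\{T,T+\ell\}.\tag{9}$$
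This proves Theorem 3(b). $\square$

## Supplementary Information

### Section A. Gradient Variance without Parameter Sharing

Let $\eta=\mathbb E\sin^2\theta_a$, which lies in $[\varepsilon^2/5,1/3]$. Let $S_a$ be the permutation of non-identity Pauli strings, up to sign, induced by $e^{-i\pi P_a/4}$. It is an involution.

Each angle is independent of the operator entering its gate, and $\mathbb E[\sin\theta_a\cos\theta_a]=0$. The vector of mean squared Pauli coefficients therefore evolves through gate $a$ by
$$A_a=(1-\eta)I+\eta S_a .$$
At the differentiated gate, commuting strings are removed and the two probabilities are exchanged. The resulting matrix is nonnegative and doubly substochastic.

Let $A$ be the product of the $A_a$ over one block. Number the gates in the order in which they act. For a vector $h$ with zero sum, put $h_0=h$, $h_a=A_ah_{a-1}$ and $d_a=|(I-S_a)h_{a-1}|$. Then
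$$|h|^2-|Ah|^2=\eta(1-\eta)\sum_ad_a^2 .$$
Since $|h_b-h_{b-1}|=\eta d_b$, we also have
$$|(I-S_a)h|\le d_a+2\eta\sum_{b<a}d_b\le\Big(M\sum_bd_b^2\Big)^{1/2}.$$

Every Clifford unitary is a product of $O(n^2)$ one- and two-qubit Clifford gates [19]. After routing along the connected graph, its action on strings is a product of $O(n^3)$ of the $S_a$. The Clifford group is transitive on non-identity strings, so the group average of $h$ is zero. The triangle inequality then gives $|h|\le Cn^3\max_a|(I-S_a)h|$.

Combining these estimates, and writing $\Pi$ for the projector onto constant vectors,
$$\|A^j-\Pi\|_{\rm op}\le e^{-c\varepsilon^2j/n^7}.$$

At least $j=\lfloor T/2\rfloor$ complete blocks lie on one side of the differentiated gate. The quantity in Theorem 1 is therefore $w^{\mathsf T}BA^jB'u$. Here $w_P=3^{-|P|}$, $u_P=O_P^2$, and $B,B'$ are doubly substochastic. The entries of $w$ sum to $2^n-1$, and those of $u$ sum to $\|O\|^2$. Hence
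$$w^{\mathsf T}BA^jB'u\le\Big(\frac{2^n-1}{4^n-1}+2^ne^{-c\varepsilon^2j/n^7}\Big)\|O\|^2 .$$
For $T\ge Cn^8/\varepsilon^2$ this proves Theorem 1. $\square$

### Section B. Gradient Variance with Uniform Shared Angles

Fix all angles except those of the $K$ generators in Theorem 2. In each of these $K$ angles, $F=\partial_bC_T$ is a trigonometric polynomial of degree at most $T$. Cauchy–Schwarz and Parseval give the Nikolskii inequality
$$|F(0)|^2\le(2T+1)^K\,\mathbb E|F|^2 .$$
When these angles vanish, every remaining gate other than $b$ acts outside the supports of $O$ and $P_b$. Whatever the remaining angles are,
$$O_T=\cos(T\theta_b)\,O+\sin(T\theta_b)\,\mathcal L_bO .$$
The average of $|F(0)|^2$ over the remaining angles is therefore at least $T^2(\mathrm{Tr}[O\rho])^2/2$. Finally, $F$ has mean zero by periodicity in $\theta_b$. This proves Theorem 2. $\square$

### Section C. Protected Directions and Fixed Inputs

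For distinct generators,
$$\|\mathcal LP_a\|^2=\sum_{b:\;P_bP_a=-P_aP_b}\theta_b^2.\tag{10}$$
If each generator anticommutes with another, the map $v\mapsto\mathcal LH(v)$ has squared Frobenius norm at least $|\theta|^2$. By (8), its operator norm is at most $C\varepsilon$. Suppose $|\theta|^2\ge\varepsilon^2M/4$, and let $r$ be the number of singular values that are at least $\varepsilon/3$. Then $rC^2+M/9\ge M/4$, so $r\ge cM$.

For the Corollary, conjugate the circuit by a Pauli string $S$. This changes $\theta_b$ to $\chi_S(P_b)\theta_b$, where $\chi_S=\pm1$ is the commutation sign, and preserves the distribution of $\theta$. Since $O=P_a$, the coefficient of $P$ in $\partial_aO_T$ is multiplied by $\chi_S(P_a)^2\chi_S(P)=\chi_S(P)$. These coefficients therefore have mean zero and are pairwise uncorrelated.

The fixed input satisfies $(\mathrm{Tr}[P\rho])^2=3^{-|P|}$, so $\mathrm{Var}[\partial_aC_T]=\mathbb E_\theta G_T^2$. By (10), the hypothesis of Theorem 3(b) holds with probability at least $1/2$. The Corollary follows. $\square$

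### Section D. Continuous Blocks

Here $O_T=e^{T\mathcal L}O$. Lemma 1 with $s=3$ gives $\|\mathcal L^2O\|\le C'\varepsilon^2$ for every $\varepsilon$. We also have $\|H(\theta)\|_+\le C|\theta|$.

If $\delta_T\ge\gamma^2/(2C')$, then Eq. (1) gives $\|\partial_vO_T\|_-\ge c/|\theta|$.

Otherwise, antisymmetry of $\mathcal L$ gives
$$\langle\mathcal LO,\mathcal LO_T\rangle\ge\|\mathcal LO\|^2-\delta_T\|\mathcal L^2O\|\ge\tfrac12\|\mathcal LO\|^2 .$$
The strings in $\mathcal LO$ have weight at most $2k$, so $\|\mathcal LO_T\|_-\ge3^{-k}\gamma\varepsilon/2$. The derivative of $O_T$ in the unit direction $\theta/|\theta|$ equals $T\mathcal LO_T/|\theta|$. Since $T\varepsilon\ge1$, its norm $\|\cdot\|_-$ is at least $c/|\theta|$.

In both cases some unit directional derivative has norm at least $c/|\theta|$. Cauchy–Schwarz gives Theorem 4. $\square$

### Section E. Gradients of the QRNN

The Storer state is multilinear in the independent single-qubit inputs. Averaging replaces each of them by $I/2$, except the one carrying $z_s$, which is replaced by $P_a/6$.

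A partial swap with $I/2$ is a depolarizing channel. A layer of them acts as $\mathcal DP=(1-p)^{|P|}P$. The averaged Storer is thus maximally mixed before step $s$, and the swaps at step $s$ produce the operator $(p/3)P_a/2^n$. Therefore
$$m_\tau(P)=\frac p3\big\langle P,(R^{-1}\mathcal D)^{\tau-1}R^{-1}P_a\big\rangle .$$

First omit the maps $\mathcal D$. The map $R^{-1}$ is the Heisenberg map of the reversed block with angles $-\theta$, so (9) applies to it at some $\tau'\in\{\tau,\tau+\ell\}$. By the second bound in (2), some string of weight at most $1/\varepsilon$ has a coefficient of magnitude at least $c/(2M\varepsilon)\ge c'/n$ in $\partial_aR^{-\tau'}P_a$.

The derivative is a sum of $\tau'$ products of contractions, and $\|\mathcal D-1\|_{\rm op}\le np$. Restoring the maps $\mathcal D$ changes each coefficient by at most $T^2np=c_3/n$. For $c_3\le c'/2$ we obtain $\Gamma_{\tau'}\ge pc'/(6n)$, as claimed.

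With independent angles, each $\mathcal D$ only decreases the nonnegative weights in Section A. Angles outside steps $s,\dots,s+\tau-1$ do not affect $m_\tau$. Hence
$$\mathbb E\sum_P3^{-|P|}|\partial m_\tau(P)|^2\le2^{1-n},$$
which gives the second claim of Theorem 5. $\square$

### Section F. Two Examples

*Worst-case hardness.* We use Feynman's clock [20] with the couplings of perfect state transfer [21]. Take a circuit of two-qubit gates $V_1,\dots,V_L$. After inserting swaps to fresh qubits, we may assume that each qubit meets at most three gates. Add clock qubits $0,\dots,L$ in the state $|10\cdots0\rangle$, and set
$$H_F=\tfrac12\sum_{t=1}^L\sqrt{t(L+1-t)}\,\big(\sigma_t^+\sigma_{t-1}^-V_t+\text{h.c.}\big).$$
On the computational history, $H_F$ acts as the operator $J_x$ of spin $L/2$. Thus $e^{-i\pi H_F}$ executes the circuit, up to a phase.

Expand $2\pi H_F/T=H(\theta)$ in Pauli strings. These have weight at most four and bounded overlap, and $|\theta_a|=O(L/T)$. The first-order product formula gives an error $O(L^4/T)$ between $U^T$ and $e^{-i\pi H_F}$. For $T=L^5$ and large $L$, this error is small and the angles lie in the region of Theorem 3. Include $Z$ on the output qubit as a generator with angle zero, and take it as $O$.

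*Failure at large angles.* Take a chain of at least $2T+3$ qubits centred at site $0$. Use generators $X_j$ and $Z_jZ_{j+1}$ with angle $\pi/2$, and $Z_0$ with angle zero. Order them so that $R$ applies the $Z_0$ gate, then the $X$ gates, then the $ZZ$ gates. Let $O=Z_0$.

In binary Pauli coordinates, one step performs $x_j\leftarrow x_j+z_j$ and then $z_j\leftarrow z_j+x_{j-1}+x_{j+1}$, modulo two. By induction, $O_t$ has $z_j=1$ exactly when $|j|\le t$. It has $x_j=1$ exactly when $|j|<t$ and $j\equiv t-1\pmod2$. In particular $\|O_T-O\|=\sqrt2$.

The derivative with respect to the $Z_0$ angle is $\frac i2\sum_{t=1}^T[O_t,O_T]$. A term is nonzero only when $T-t$ is odd, and it is then a signed Pauli string of weight $2T+1$. Hence $G_T\le T3^{-T}$. $\square$
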